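# The Limits of Closed-Form Approximation of the Sliced-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sliced-Wasserstein distance (SW) is an average over directions, and is usually computed by sampling them. Nadjahi et al. showed that, for weakly dependent data in dimension $d$, sampling can be replaced by a closed-form expression with error $O(d^{-1/8})$. We determine how accurate such an expression can be. We consider every formula built from the data by arbitrary functions and by aggregation over sample and coordinate indices, with at most $k$ indices in use at a time. Our main result is an unconditional lower bound: on weakly dependent point clouds of polynomial size, every such formula has worst-case error at least $k^{-C}(d\log d)^{-1/2}$. An explicit formula with three indices attains this rate, which is therefore optimal for every fixed $k\ge3$. We also show that approximating SW within any constant factor requires a number of indices proportional to $d$, although three indices determine the Wasserstein distance itself.

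## 1 Introduction

The Sliced-Wasserstein distance [2] compares two probability measures on $\mathbb R^d$ through their one-dimensional projections. Each projected problem is solved by sorting, and the average over directions is normally estimated by Monte Carlo.

Nadjahi, Durmus, Jacob, Badeau and Şimşekli [1] proposed to dispense with the directions. Typical projections of high-dimensional data are nearly Gaussian [3, 4], so SW of order 2 is close to a simple function of the means and total variances. They bounded the error by $O(d^{-1/8})$ under a weak dependence condition, observed faster decay in simulations, and asked whether their bounds can be improved. The method has since been extended to nonlinear slices [5], and Gaussian approximations have been used as control variates [6]. The survey [7] still reports the rate $d^{-1/8}$.

Sharp rates are known for the distance between a typical projection and a Gaussian law, in the Kolmogorov and $L^2$ distances [8], and in $\mathbf W_1$ for log-concave measures [9]. Such results measure the error of one particular approximation. They leave open whether a more elaborate formula, involving covariances, higher moments, kernels or a neural network, could be far more accurate.

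We answer this question for the formulas of the tensor language of Geerts and Reutter [10]. These may be arbitrarily long and may use arbitrary functions. They treat samples symmetrically and coordinates symmetrically, and the only resource counted is their *width*, the number of indices in use at a time. The formula of [1] has width 2. Under weak dependence, we find the following optimal worst-case errors.

| Width $k$ | Optimal error | Attained by |
|---|---|---|
| $2$ | $\asymp(\log\log d/d)^{1/2}$ | the formula of [1] |
| fixed $k\ge3$ | $\asymp(d\log d)^{-1/2}$ | formula (3) below |
| $2\le k\le d^{o(1)}$ | $d^{-1/2+o(1)}$ | either of them |

The exponent $1/8$ can thus be raised to $1/2$, and no formula of subpolynomial width raises it further.

The lower bounds are our main contribution. We build two inputs on which all formulas of width $k$ agree, using the parity construction of Cai, Fürer and Immerman [11] and Hella's bijective game [12]. These tools have given inapproximability results for combinatorial optimization [13]. For point clouds, the related Weisfeiler–Leman tests have been studied as tests of isometry [14, 15]. The new steps here are to make the hidden parity change the *value* of SW by an inverse polynomial amount, and to preserve this gap inside weakly dependent data. The matching upper bound adapts Bahadur's linearization of quantiles [17] to random projections.

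## 2 Background

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. A *cloud* of size $n$ is a multiset of $n$ points of $\mathbb R^d$, identified with its empirical measure.

### 2.1 Optimal transport distances

For measures on $\mathbb R$, the Wasserstein distance $\mathbf W_2$ is the $L^2(0,1)$ distance between quantile functions. Let $\theta^\star_\sharp\mu$ be the law of $\langle\theta,X\rangle$ when $X\sim\mu$. Then
$$\mathbf{SW}_2^2(\mu,\nu)=\mathbb E\,\mathbf W_2^2(\theta^\star_\sharp\mu,\theta^\star_\sharp\nu),\qquad\theta\sim\mathrm N(0,d^{-1}\mathbf I_d).$$
By [1, Proposition 1], this equals the usual definition with $\theta$ uniform on the sphere.

### 2.2 Gaussian approximation under weak dependence

Let $\mathbf m_\mu$ be the mean of $\mu$, and let $\sigma_\mu^2=d^{-1}\int\|x-\mathbf m_\mu\|^2\,d\mu$. The approximation of [1] is
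$$\widehat{\mathbf{SW}}_2^2(\mu,\nu)=d^{-1}\|\mathbf m_\mu-\mathbf m_\nu\|^2+(\sigma_\mu-\sigma_\nu)^2.\tag{1}$$

**Definition 1.** The class $\mathcal W_d(K)$ consists of the laws of $(X_1,\dots,X_d)$ whose coordinates are identically distributed and centered, have variance in $[1/2,2]$, and satisfy
$$|\mathrm{Cov}(X_a,X_b)|\le\rho(|a-b|),\qquad|\mathrm{Cov}(X_a^2,X_b^2)|\le\rho(|a-b|)$$
for some nonincreasing $\rho$ with $\sum_{j\ge0}\rho(j)\le K$.

This is the fourth-order weak dependence condition of [1, Definition 1], with the scale fixed. Appending independent copies of $X_1$ turns any such vector into a sequence satisfying that condition. The proof of [1, Corollary 1] bounds the error of (1) by $O(d^{-1/8})$ uniformly over $\mathcal W_d(K)$.

### 2.3 Closed-form formulas

An *input* is a pair of clouds of the same size $n$, written as two $n\times d$ matrices. Its index set $\Omega$ has three types of elements: the rows of the first matrix, the rows of the second, and the $d$ columns.

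**Definition 2** (after [10]). An *expression of width $k$* assigns to each input an array indexed by $(z_1,\dots,z_k)\in\Omega^k$. The *atomic* expressions are the type of $z_r$, the indicator of $z_r=z_s$, and the entry in row $z_r$ and column $z_s$ (zero if the types do not fit). All other expressions are obtained by finitely many steps of two kinds:

1. apply any function $\mathbb R^l\to\mathbb R$ entrywise to $l$ earlier expressions;
2. aggregate an earlier expression over one index $z_r$, using any function of the multiset of its values, such as the sum, maximum or median.

A *formula* is an expression whose value does not depend on the indices. It may be chosen according to $n$ and $d$. Two inputs of the same size are *$k$-equivalent* if all formulas of width $k$ agree on them.

Formula (1) has width 2. Inner products, products of covariance matrices, discrepancies based on radial kernels, and Sinkhorn iterations have width 3. The moment tensor of order $r$ has width $r+1$. Pointwise limits of formulas of width $k$ also agree on $k$-equivalent inputs. In particular, 3-equivalent inputs have the same $d$-dimensional Wasserstein distance.

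## 3 Optimal accuracy of closed-form approximations

We state the lower bounds first, and then give a formula that matches them. The proofs are in Appendix B.

### 3.1 A lower bound for all formulas

**Theorem 1.** *There is a universal constant $C$ such that, for every $k\ge2$ and every even $d\ge Ck$, there are $k$-equivalent inputs $(\mu^+,\nu^+)$ and $(\mu^-,\nu^-)$ of size $n\le k^Cd\log^2d$, with all four clouds in $\mathcal W_d(5)$, and*
$$\big|\mathbf{SW}_2(\mu^+,\nu^+)-\mathbf{SW}_2(\mu^-,\nu^-)\big|\ge\frac{k^{-C}}{\sqrt{d\log d}}.$$

Every formula of width $k$ therefore errs by at least half of this amount on one of the two inputs.

The construction attaches a small cloud to each vertex of an expander graph. The two inputs differ by a reflection at one vertex, which no formula of width $k$ can detect. We design the small clouds so that the number of projected points above a threshold encodes a sum of signs, whose residue modulo 4 reveals the reflection. One-dimensional transport depends on ranks, so this count affects SW. Finally, we place the whole configuration in the tails of a weakly dependent cloud. It must sit at scale $\sqrt{\log d}$ to clear the other projected points, and weak dependence then allows it a mass of about $1/(d\log^2d)$. Its contribution to $\mathbf{SW}_2^2$ is of order $1/(d\log d)$.

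### 3.2 Relative error

The situation for relative error is worse.

**Theorem 2.** *There is a universal constant $C$ such that, for every $k\ge2$ and every even $d\ge Ck$, there are $k$-equivalent inputs of arbitrarily large size $n$ with*
$$\mathbf{SW}_2(\mu^+,\nu^+)\ge e^{-Ck}\sqrt n\;\mathbf{SW}_2(\mu^-,\nu^-)>0.$$
*The ratio of the two distances can also be made arbitrarily large with all four clouds in $\mathcal W_d(5)$.*

Width $d+1$ suffices to express SW exactly: let $d$ indices list the columns, encode the row selected by the last index and its type as one real number, and aggregate. Hence the least width that approximates SW within a factor independent of $n$ has order exactly $d$.

### 3.3 A formula that attains the lower bound

For $\sigma_\mu>0$, let $\mu^\circ$ be the image of $\mu$ under $x\mapsto(x-\mathbf m_\mu)/(\sigma_\mu\sqrt d)$. Let $g\sim\mathrm N(0,\mathbf I_d)$, define $T$ by $\Phi(-T)=1/d$, and set
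$$\mathsf k_d(x,y)=\int_{-T}^T\mathbb P\big(\langle g,x\rangle\le t,\ \langle g,y\rangle\le t\big)\frac{dt}{\varphi(t)},\qquad\mathcal C(\mu,\nu)=\iint\mathsf k_d\;d(\mu^\circ-\nu^\circ)^{\otimes2}.\tag{2}$$
We correct (1) as follows:
$$\overline{\mathbf{SW}}_2^2(\mu,\nu)=\widehat{\mathbf{SW}}_2^2(\mu,\nu)+\sigma_\mu\sigma_\nu\,\mathcal C(\mu,\nu).\tag{3}$$
The kernel is a fixed function of $\|x\|$, $\|y\|$ and $\langle x,y\rangle$. So (3) has width 3, and it costs $O(n^2d)$ arithmetic operations and $O(n^2)$ kernel evaluations.

**Theorem 3.** *Let $d\ge3$. Suppose that for $X\sim\mu^\circ$ and for $X\sim\nu^\circ$,*
$$\mathbb E[XX^\top]\preceq(\kappa/d)\,\mathbf I_d,\qquad\mathrm{Var}(\|X\|^2)\le\kappa/d.\tag{4}$$
*Then, with $C_\kappa$ depending only on $\kappa$,*
$$\big|\mathbf{SW}_2^2(\mu,\nu)-\overline{\mathbf{SW}}_2^2(\mu,\nu)\big|\le\frac{C_\kappa\,\sigma_\mu\sigma_\nu}{d\log d},\qquad0\le\mathcal C(\mu,\nu)\le\frac{C_\kappa\log\log d}{d}.$$

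Summing the covariance bounds shows that every law in $\mathcal W_d(K)$ satisfies (4) with $\kappa=8K$.

### 3.4 Optimal rates under weak dependence

The second bound of Theorem 3 controls the error of the original formula (1). Its order is that of the expected squared $\mathbf W_2$ error of a Gaussian sample of size $d$ [18]. No formula of width 2 does better.

**Proposition 1.** *For every large even $d$, there are clouds $\mu,\nu\in\mathcal W_d(5)$ of size at most $2d$ such that $(\mu,\mu)$ and $(\mu,\nu)$ are 2-equivalent and $\mathbf{SW}_2^2(\mu,\nu)\ge c\log\log d/d$.*

Define $\mathcal E_k(d)=\sup_n\inf_f\sup_{\mu,\nu}|f(\mu,\nu)-\mathbf{SW}_2(\mu,\nu)|$, where $f$ ranges over formulas of width $k$, and $\mu,\nu$ over clouds of size $n$ in $\mathcal W_d(K)$. Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, Theorems 1 and 3 and Proposition 1 give the following.

**Corollary 1.** *Fix $K\ge5$. As $d\to\infty$ through even integers,*
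$$\mathcal E_2(d)\asymp\sqrt{\frac{\log\log d}{d}},\qquad\mathcal E_k(d)\asymp\frac1{\sqrt{d\log d}}\quad\text{for each fixed }k\ge3.$$
*For fixed $\delta\in(0,1]$ and large even $d$, the bound $\mathcal E_k(d)\le d^{-1/2-\delta}$ forces $k\ge d^{c\delta}$.*

By contrast, $\mathbf W_2^2(\theta^\star_\sharp\mu,\theta^\star_\sharp\nu)$ has bounded variance on $\mathcal W_d(K)$. Monte Carlo therefore reaches any inverse polynomial accuracy with polynomially many directions.

## 4 Conclusion

Under the weak dependence condition of [1], the best error of a bounded-width formula for SW has order $(d\log d)^{-1/2}$. The formula of [1] is within a logarithmic factor of this limit, and one kernel correction reaches it.

Three limitations should be noted. First, the lower bounds concern the symmetric formulas of Definition 2. They do not cover methods that use the order of the coordinates or a stored list of directions, such as quasi-Monte Carlo. Second, they are worst-case bounds over $\mathcal W_d(K)$. The examples and their coefficients $\rho$ vary with $d$, and smaller classes, such as product measures, may allow faster rates. Third, the exponent $C$ in Theorem 1 is large and has not been optimized. The exact dependence of $\mathcal E_k(d)$ on $k$ remains open.

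## A Results used from the literature

**Theorem S1** ([19]). *There is $h>0$ such that, for every large $m$, some simple 4-regular graph on $m$ vertices has at least $h|S|$ edges leaving each vertex set $S$ with $|S|\le m/2$.*

**Theorem S2** (geometric Brascamp–Lieb inequality [20, 21]). *Let $u_1,\dots,u_l$ be unit vectors and let $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top\preceq\mathbf I_d$. For $g\sim\mathrm N(0,\mathbf I_d)$ and measurable $f_i\ge0$,*
$$\mathbb E\prod_if_i(\langle g,u_i\rangle)^{c_i}\le\prod_i\Big(\int f_i\,\varphi\Big)^{c_i}.$$

The usual statement assumes $\sum_ic_iu_iu_i^\top=\mathbf I_d$. The version above follows by adding the eigenvectors of the difference, with $f_i\equiv1$.

## B Postponed proofs for Section 3

### B.1 Equivalent inputs

We use the following criterion [12]. Let two inputs have index sets $\Omega,\Omega'$, and let $\mathcal R\subset\Omega^k\times\Omega'^k$ be nonempty. Suppose that for every $(z,z')\in\mathcal R$:

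- (i) all atomic expressions agree at $z$ and $z'$;
- (ii) for every $r$, there is a bijection $\pi:\Omega\to\Omega'$ such that replacing $(z_r,z'_r)$ by any $(\omega,\pi(\omega))$ gives an element of $\mathcal R$.

Then the inputs are $k$-equivalent. Indeed, all expressions agree along $\mathcal R$ by induction, since (ii) matches the multisets being aggregated.

**The graph.** Fix $k\ge2$ and a graph $(V,E)$ from Theorem S1 with $8k/h<m\le Ck$ vertices. It is connected and has $2m$ edges. After deleting at most $4k$ edges, some component has more than $m/2$ vertices, since otherwise at least $hm/2$ edges would have been deleted. We call this the *giant component*.

**The columns.** Let $d\ge4m$ be even. Group the columns into pairs $(2i-1,2i)$, and label the pairs by edges as evenly as possible. Let $f_e\in\mathbb R^d$ equal $(1,-1)$ on the pairs labelled $e$ and vanish elsewhere. Let $\mathbf 1$ be the all-ones vector, and put
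$$\zeta=\langle\theta,\mathbf 1\rangle,\qquad\zeta_e=\langle\theta,f_e\rangle,\qquad\xi_e=\zeta_e/\zeta.$$
The variables $\zeta$ and $(\zeta_e)_{e\in E}$ are independent centered Gaussians, with $\mathrm{Var}\,\zeta=1$ and $\mathrm{Var}\,\zeta_e\in[1/(4m),1/m]$. A vector is *neutral* if its two entries agree in every pair.

**The clouds.** A *gadget* is a finite multiset $\Gamma$ of points $(w,b)\in\mathbb R^4\times\mathbb R$ that is invariant under permuting the coordinates of $w$ and under changing the signs of two of them. Let $\Gamma^{+1}=\Gamma$, and let $\Gamma^{-1}$ be its image under one sign change, which may be any of the four.

Let $\chi^+_v=1$ for all $v$. Let $\chi^-_v=1$ except at one vertex $v_0$, where $\chi^-_{v_0}=-1$. Indexing the coordinates of $w$ by the four edges at $v$, define the multisets
$$P^\pm=\Big\{\,b\mathbf 1+\sum_{e\ni v}w_ef_e\ :\ v\in V,\ (w,b)\in\Gamma^{\chi^\pm_v}\Big\}.$$
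Such a point projects to $\zeta\,(b+\langle w,\xi\rangle)$, where $\langle w,\xi\rangle=\sum_{e\ni v}w_e\xi_e$.

A *template* is a gadget, possibly empty, together with a multiset of neutral vectors. It defines two clouds, obtained by adding these vectors to $P^+$ and to $P^-$. For $A\ge1$, a template is *$A$-basic* if $|b|+\|w\|_1\le A$ on its gadget and its neutral vectors have the form $b\mathbf 1$ with $|b|\le A$.

**Lemma S1.** *If two templates define clouds $\mu^\pm$ and $\nu^\pm$ of the same size, then $(\mu^+,\nu^+)$ and $(\mu^-,\nu^-)$ are $k$-equivalent.*

*Proof.* This is the argument of [11]. Divide the indices into classes, each with a *support* of at most four edges:

- the rows at a vertex $v$, supported on the edges at $v$;
- the columns labelled $e$, supported on $e$;
- the added neutral rows, with empty support.

Say that $\varepsilon\in\{\pm1\}^E$ has *defect* $u$ if the equation $\prod_{e\ni v}\varepsilon_e=\chi^-_v$ fails at $v=u$ and nowhere else. The vector $\varepsilon\equiv1$ has defect $v_0$. Changing signs along a path from $u$ to $u'$ moves the defect to $u'$.

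For $\varepsilon$ with defect $u$, define a map $\pi_\varepsilon$ from the first input to the second, on all indices except the rows at $u$. It swaps the two columns of each pair whose label has $\varepsilon_e=-1$, and fixes the other columns and the added neutral rows. At $v\ne u$, it sends the $i$-th copy of $(w,b)$ to the $i$-th copy of $((\varepsilon_ew_e)_{e\ni v},b)$. This map preserves types and entries. It maps each class on which it is defined bijectively onto the corresponding class, in a way that depends only on the values of $\varepsilon$ on the support of the class.

Let $\mathcal R$ consist of the pairs $(z,\pi_\varepsilon(z))$ for which the defect of $\varepsilon$ lies in the giant component left by deleting the supports of $z_1,\dots,z_k$. The defect is then not isolated, so $\pi_\varepsilon(z)$ is defined. The set $\mathcal R$ is nonempty because the graph is connected, and it satisfies (i).

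For (ii), fix such a pair and an index $r$. Let $G_0$ be the giant component left by deleting only the supports of the $z_s$ with $s\ne r$. It contains the defect. For each class $\mathcal K$, it also contains the giant component left when the support of $\mathcal K$ is deleted as well. Move the defect into that component along a path in $G_0$, and call the result $\varepsilon_{\mathcal K}$. This does not change the image of $z_s$ for $s\ne r$. The map that equals $\pi_{\varepsilon_{\mathcal K}}$ on each class $\mathcal K$ is the required bijection. ∎

### B.2 Embedding into weakly dependent clouds

Take a Hadamard matrix whose order $D\in[d/2,d)$ is a power of two, and keep $d/2$ of its columns. Let $\mathcal H$ be the multiset of the $D$ resulting rows and their negatives. The uniform law on $\mathcal H$ is centered, has identity covariance, and is supported on $\{\pm1\}^{d/2}$.

**Lemma S2.** *Let $\alpha^\pm,\beta^\pm$ be clouds of size $N$ defined by $A$-basic templates, and let $\eta\in(0,1)$. There are $B\le CA^9\eta^{-4}$, $\lambda\ge c/(B^4d\log d)$, and templates defining clouds $\mu^\pm,\nu^\pm\in\mathcal W_d(5)$ of a common size at most $CNB^4d\log^2d$, such that*
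$$\lambda\big(\mathbf{SW}_2^2(\alpha^\pm,\beta^\pm)-\eta\big)\le\mathbf{SW}_2^2(\mu^\pm,\nu^\pm)\le\lambda\,\mathbf{SW}_2^2(\alpha^\pm,\beta^\pm).$$

*Proof.* We omit the superscripts $\pm$. Let $\mu_0$ be the cloud of the neutral vectors $(h_1,h_1,h_2,h_2,\dots)$, $h\in\mathcal H$. For $B\ge A$ to be chosen, put
$$\ell=\sqrt{\log d},\qquad J(x)=\ell(B\mathbf 1+x),\qquad r=\lceil32B^4\ell^4\rceil.$$
Form $\mu$ from $Nr$ copies of $\mu_0$ and the points $J(x)$ and $-J(x)$ for $x\in\alpha$. Form $\nu$ in the same way from $\beta$. These clouds are defined by templates and have size $2N(Dr+1)$. The points $\pm J(x)$ have entries bounded by $2B\ell$. Their total mass $p=1/(Dr+1)$ satisfies
$$\frac{1}{33\,dB^4\ell^4}\le p\le\frac1{d(2B\ell)^4}.$$

*Weak dependence.* Consider a column of $\alpha$ labelled $e$. Each vertex outside $e$ contributes the entries $b$, for $(w,b)\in\Gamma$. By the symmetries of $\Gamma$, each endpoint of $e$ contributes the entries $b+w_1$, for $(w,b)\in\Gamma$. Hence all columns of $\alpha$ have the same law, and so do all columns of $\mu$.

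A vector $X\sim\mu$ is centered by symmetry. It satisfies $|\mathbb EX_a^2-1|\le1/d$, and $|\mathbb EX_aX_b|\le1/d$ when $a$ and $b$ lie in different pairs. For all $a,b$,
$$|\mathrm{Cov}(X_a^2,X_b^2)|\le\mathbb E(X_1^2-1)^2\le p(2B\ell)^4\le1/d.$$
So Definition 1 holds with $\rho(0)=\rho(1)=2$, $\rho(j)=1/d$ for $2\le j<d$, and $\rho(j)=0$ afterwards. The same argument applies to $\nu$.

*The distance.* Put $U=\mathbf W_2^2(\theta^\star_\sharp\alpha,\theta^\star_\sharp\beta)$ and $\lambda=p\ell^2$. Coupling each of the three groups of points separately gives
$$\mathbf W_2^2(\theta^\star_\sharp\mu,\theta^\star_\sharp\nu)\le\lambda U.\tag{S1}$$
Let $Y$ be the largest of $|\zeta|$, $\max_e|\zeta_e|$ and $\ell^{-1}\max_{x\in\mu_0}|\langle\theta,x\rangle|$. The last maximum involves at most $2d$ standard Gaussians, and $\sum_e\mathbb E\zeta_e^4\le6$. Hence $\mathbb EY^4\le C$.

The clouds $\alpha$ and $\beta$ project into $[-AY,AY]$, so $U\le4A^2Y^2$. If $B|\zeta|>2AY$, the three groups project into three disjoint intervals, which are the same for $\mu$ and $\nu$. The coupling is then monotone, and (S1) is an equality.

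Take $B=2A/\delta^2$ with $\delta\in(0,1)$. The exceptional event has probability at most $\mathbb P(|\zeta|\le\delta)+\mathbb P(Y\ge1/\delta)\le C\delta$. By the Cauchy–Schwarz inequality, it contributes at most $CA^2\sqrt\delta$ to $\mathbb EU$. Choosing $\delta=c\eta^2/A^4$ completes the proof. ∎

### B.3 Proof of Theorem 1

**Step 1: a gadget that multiplies signs.** We represent a product by half-space counts through its Fourier series, as in the approximation theory of ridge functions [16].

Let $s(u)=\mathrm{sign}(\sin u)$. Its Fourier coefficients are $\hat s(l)=2/(\mathrm i\pi l)$ for odd $l$ and $0$ for even $l$. Let $\psi$ be its partial Fourier sum of degree $q$, so that $\int_0^{2\pi}(\psi-s)^2\le C/q$. The integer $q$ is chosen in Step 2.

For $w\in\{-q,\dots,q\}^4$, put $c_w=\prod_{i=1}^4\hat s(w_i)$. This number is real, lies in $[-1,1]$, and is symmetric in the $w_i$ and odd in each of them. In particular $c_{-w}=c_w$, so
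$$\sum_wc_w\cos\langle w,u\rangle=\prod_{i=1}^4\psi(u_i).$$
Set $Q=(2q+1)^4$, $M=16mQ$ and $R=35Mq$. The function $\phi_w(b)=2b-c_w\cos b$ has derivative in $[1,3]$. Define
$$\Gamma=\big\{(w,\phi_w^{-1}(i/M)):\ w\in\{-q,\dots,q\}^4,\ i\in\mathbb Z,\ |i|\le R\big\}.$$
This is a gadget, and $\Gamma^{-1}$ is obtained by replacing each $c_w$ by $-c_w$.

Let $u\in[-4,4]^4$ and $t\in[0,1/M]$. For a given $w$, the inequality $b+\langle w,u\rangle>t$ means $i>y$, where $y=M\phi_w(t-\langle w,u\rangle)$. Since $|y|\le R$, it has $R-\lfloor y\rfloor$ solutions. This number is within 4 of
$$R-M\phi_w(-\langle w,u\rangle)=R+2M\langle w,u\rangle+Mc_w\cos\langle w,u\rangle.$$
The linear terms cancel when we sum over $w$. Let $Z^\pm(\xi,t)$ be the number of points of $P^\pm$ with $b+\langle w,\xi\rangle>t$. If all $|\xi_e|\le4$, we obtain
$$\Big|\frac{Z^\pm(\xi,t)-mQR}{M}-\sum_v\chi^\pm_v\prod_{e\ni v}\psi(\xi_e)\Big|\le\frac{4mQ}{M}=\frac14.\tag{S2}$$

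**Step 2: the count reveals the parity.** Let $\tilde{\mathbb P}$ be the probability under which the law of $\theta$ is reweighted by $2\zeta^2\mathbb 1\{\zeta>0\}$, and $t$ is independent and uniform on $[0,1/M]$.

We have $\sum_e\tilde{\mathbb E}\xi_e^2=\sum_e\mathbb E\zeta_e^2\le2$. So all $|\xi_e|\le4$ with probability at least $7/8$.

Given $\zeta$, the variable $\xi_e$ is Gaussian with standard deviation at least $1/(2\sqrt m\,\zeta)$. Its density modulo $2\pi$ is therefore at most $C(1+\sqrt m\,\zeta)$, which gives
$$\tilde{\mathbb E}(\psi(\xi_e)-s(\xi_e))^2\le C\sqrt m/q.$$
Take $q=\lceil Cm^4\rceil$ with $C$ large. By Chebyshev's inequality and a union bound, $|\psi(\xi_e)-s(\xi_e)|\le1/(20m)$ for all $e$ with probability at least $7/8$.

On the intersection of these two events, each product in (S2) is within $1/(4m)$ of $\prod_{e\ni v}s(\xi_e)$. So, with probability at least $3/4$, the number $(Z^\pm-mQR)/M$ is within $1/2$ of
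$$S^\pm=\sum_v\chi^\pm_v\prod_{e\ni v}s(\xi_e).$$
Almost surely this is a sum of $m$ signs. Each edge occurs at two vertices, so the product of these signs is $+1$ for $S^+$ and $-1$ for $S^-$. Therefore $S^+\equiv m$ and $S^-\equiv m+2$ modulo 4.

It follows that some union of at most $m$ disjoint intervals contains $Z^+$ with probability at least $3/4$, and contains $Z^-$ with probability at most $1/4$. Hence there is an integer $j$, necessarily with $1\le j\le|P^\pm|$, such that
$$\big|\tilde{\mathbb P}(Z^+<j)-\tilde{\mathbb P}(Z^-<j)\big|\ge\frac1{4m}.\tag{S3}$$

**Step 3: SW detects the count.** Let $N=|P^\pm|+1$ and $\alpha^\pm_\tau=P^\pm\cup\{\tau\mathbf 1\}$. Let $\beta$ consist of $j$ copies of $\mathbf 1$ and $N-j$ copies of $0$. When $\zeta>0$, sorting gives
$$N\,\mathbf W_2^2(\theta^\star_\sharp\alpha^\pm_\tau,\theta^\star_\sharp\beta)=\sum_{x\in P^\pm}\langle\theta,x\rangle^2+\zeta^2\big(\tau^2+j-2\Sigma^\pm(\tau)\big),$$
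where $\Sigma^\pm(\tau)$ is the sum of the $j$ largest numbers among $\tau$ and the values $b+\langle w,\xi\rangle$. The function $\Sigma^\pm$ is continuous and piecewise linear, with slope $\mathbb 1\{Z^\pm(\xi,\tau)<j\}$. The cost is unchanged under $\theta\mapsto-\theta$, so
$$N\big[\mathbf{SW}_2^2(\alpha^\pm_{1/M},\beta)-\mathbf{SW}_2^2(\alpha^\pm_0,\beta)\big]=\frac1{M^2}-\frac2M\,\tilde{\mathbb P}(Z^\pm<j).$$
Subtract these two identities and use (S3). For at least one $\tau\in\{0,1/M\}$,
$$\big|\mathbf{SW}_2^2(\alpha^+_\tau,\beta)-\mathbf{SW}_2^2(\alpha^-_\tau,\beta)\big|\ge\Delta:=\frac1{4mMN}.$$

**Step 4: embedding.** The clouds $\alpha^\pm_\tau$ and $\beta$ come from $A$-basic templates with $A=22q$. Their entries are bounded by $A$, so their SW distances are at most $2A$. Apply Lemma S2 with $\eta=\Delta/2$. The resulting inputs are $k$-equivalent by Lemma S1.

Their squared distances differ by at least $\lambda\Delta/2$, and each distance is at most $2A\sqrt\lambda$. The distances therefore differ by at least $\sqrt\lambda\,\Delta/(8A)$. The quantities $A$, $N$, $1/\Delta$ and $B$ are all at most $k^C$, which proves the theorem. ∎

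### B.4 Proof of Theorem 2

For a positive integer $L$, let $\mathcal B=\{\tan(\pi i/(2L)):i\in\mathbb Z,\ |i|<L\}$. Let $\Gamma$ consist of two kinds of points $(w,b)$:

- $w$ is a coordinate vector or its negative, and $b\in\mathcal B\cap[-5,5]$;
- $w\in\{\pm1\}^4$ with $w_1w_2w_3w_4=-1$, and $b\in\mathcal B\cap(-\infty,-15]$.

Let $\mu^\pm=P^\pm\cup\{0\}$ and $\nu^\pm=P^\pm\cup\{\mathbf 1\}$. These inputs are $k$-equivalent by Lemma S1. Their size $n$ is at most $CkL$ and tends to infinity with $L$.

The values $b+\langle w,\xi\rangle$ of the points of $P^\pm$ cut $[0,1]$ into pieces. Let $Y^\pm>0$ be the sum of the squared lengths of these pieces. The sorted matching moves each cut point to the next one, so
$$n\,\mathbf{SW}_2^2(\mu^\pm,\nu^\pm)=\mathbb E[\zeta^2Y^\pm].$$

*The first input.* Suppose that all $\xi_e\in(6,7)$. Points of the first kind then have values outside $[-1,1]$. Points of the second kind have $\langle w,\xi\rangle<21-6=15$, so their values are negative. Hence $Y^+=1$. Given $\zeta\in[m^{-1/2},2m^{-1/2}]$, the events $\xi_e\in(6,7)$ are independent, and each has probability at least $c$. Therefore $\mathbb E[\zeta^2Y^+]\ge e^{-Ck}$.

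*The second input.* We claim that for every $\xi$ there is a number $z$ with $z^2\le4\sum_e\xi_e^2$ such that every point of $(z+\mathcal B)\cap[0,1]$ is a cut point.

If some $|\xi_e|\le4$, take $z=\xi_e$ and use the points of the first kind. Otherwise, since $\prod_v\chi^-_v=-1$, some vertex $v$ has $\prod_{e\ni v}\mathrm{sign}\,\xi_e=-\chi^-_v$. The vector $w=(\mathrm{sign}\,\xi_e)_{e\ni v}$ then occurs among the points of the second kind at $v$, and $z=\langle w,\xi\rangle>16$ has the required property.

Applying $\arctan$ shows that an open subinterval of $[-z,1-z]$ that avoids $\mathcal B$ has length at most $C(1+z^2)/L$. Since $Y^-$ is at most the length of the longest piece,
$$\mathbb E[\zeta^2Y^-]\le\frac CL\,\mathbb E\Big[\zeta^2+\sum_e\zeta_e^2\Big]\le\frac CL.$$
This proves the first assertion. The second follows from Lemmas S1 and S2, with $\eta$ smaller than half of each of the two squared distances. ∎

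### B.5 Proof of Theorem 3

In this section $\lesssim$ hides constants depending only on $\kappa$. Put
$$\langle t\rangle=1+|t|,\qquad p(t)=\Phi(-|t|),\qquad r(t)=p(t)+d^{-1}\langle t\rangle^{-4}.$$
We use the following standard Gaussian estimates:

- $\varphi(t)\asymp\langle t\rangle p(t)$, and $T^2\asymp\log d$;
- $p(t+h)\le p(t)e^{-th-h^2/2}$ for $t,h\ge0$;
- $\varphi(t+h)\asymp\varphi(t)$ and $p(t+h)\asymp p(t)$ for $|h|\le1/\langle t\rangle$.

Let $F=F_\mu$ be the random distribution function $F(t)=\mu^\circ\{x:\langle g,x\rangle\le t\}$. For an interval $J=(s,s']$, possibly unbounded, write $F(J)$ and $\Phi(J)$ for its two masses.

**Lemma S3.** *For all $s$ and $J$,*
$$|\mathbb EF(s)-\Phi(s)|\lesssim d^{-1}\langle s\rangle^{-4},\tag{S4}$$
$$\mathbb E(F(J)-\Phi(J))^2\lesssim d^{-1}\big(\Phi(J)+d^{-1}\big),\tag{S5}$$
$$\mathbb E(F(s)-\Phi(s))^4\lesssim d^{-2}\,r(s)\big(p(s)+d^{-1}\big).\tag{S6}$$

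*Proof.* Let $X\sim\mu^\circ$. For (S4), we use the cancellation of the linear term in the radius, as in [8, 9]. For $s\ne0$ we have $\mathbb EF(s)=\mathbb E\,G(\|X\|^2)$, where $G(v)=\Phi(s/\sqrt v)$. With $z=s/\sqrt v$,
$$G''(v)=\frac{z(3-z^2)\varphi(z)}{4v^2},\qquad\text{so}\qquad|G''(v)|\le C\min(v^{-2},s^{-4}).$$
It follows that
$$|G(v)-G(1)-G'(1)(v-1)|\le C(v-1)^2\langle s\rangle^{-4}.$$
This is Taylor's formula when $|s|\ge1$ or $v\ge1/2$, and in the remaining case the left side is bounded. Since $\mathbb E\|X\|^2=1$, condition (4) gives (S4). The case $s=0$ follows by right continuity.

Next let $U=X/\|X\|$, taken to be a fixed unit vector if $X=0$. By (4) and Chebyshev's inequality,
$$\mathbb E[UU^\top]\preceq2\,\mathbb E[XX^\top]+\mathbb P(\|X\|^2<1/2)\,\mathbf I_d\preceq(6\kappa/d)\,\mathbf I_d.$$
Put $d_0=d/(7\kappa)$, $Y=d_0F(J)$ and $a=\mathbb EY$. Draw independent copies $(x_i,u_i)$ of $(X,U)$. Almost surely, $(d_0/l)\sum_{i\le l}u_iu_i^\top\preceq\mathbf I_d$ for all large $l$. Apply Theorem S2 with $c_i=d_0/l$ and $f_i(z)=\exp(\lambda\mathbb 1\{\|x_i\|z\in J\})$, and use $1+y\le e^y$. Letting $l\to\infty$, the law of large numbers and bounded convergence give
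$$\mathbb Ee^{\lambda Y}\le\exp\big(a(e^\lambda-1)\big),\qquad\lambda\in\mathbb R.$$
Thus $\mathbb Ee^{\lambda(Y-a)}\le e^{a\lambda^2}$ for $|\lambda|\le1$. Taking $\lambda=\pm(1+a)^{-1/2}$ gives $\mathbb E\cosh(\lambda(Y-a))-1\le2a/(1+a)$. Therefore
$$\mathbb E(Y-a)^2\le4a,\qquad\mathbb E(Y-a)^4\le48a(1+a).$$
The first bound and (S4) give (S5). For (S6), apply the second bound and (S4) to the half-line with endpoint $s$ and Gaussian mass $p(s)$. ∎

Define the quantile displacement and its linearization by
$$D(t)=F^{-1}(\Phi(t))-t,\qquad L(t)=\frac{\Phi(t)-F(t)}{\varphi(t)}.$$

**Lemma S4.** *For $|t|\le T$ and $N=d\,p(t)\ge1$,*
$$\mathbb EL(t)^2\lesssim N^{-1}\langle t\rangle^{-2},\qquad\mathbb E(D(t)-L(t))^2\lesssim N^{-11/10}\langle t\rangle^{-2}.$$

*Proof.* We treat $t\ge0$; the argument for $t<0$ is its mirror image. Note that $\varphi(t)\asymp\langle t\rangle N/d$. By (S6), $\mathbb EL^4\lesssim N^{-2}\langle t\rangle^{-4}$, which gives the first bound.

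Put $H=N^{-2/5}/\langle t\rangle$, and let $\bar D,\bar L$ be the nearest points of $[-H,H]$ to $D,L$. We bound $L-\bar L$, $\bar D-\bar L$ and $D-\bar D$ in turn. First,
$$\mathbb E(L-\bar L)^2\le H^{-2}\,\mathbb EL^4\lesssim N^{-6/5}\langle t\rangle^{-2}.$$

Second, let $R(h)=(F(t+h)-F(t))/\varphi(t)-h$. Then
$$D\le h\iff F(t+h)\ge\Phi(t)\iff L\le h+R(h).\tag{S7}$$
If $h$ lies strictly between $\bar D$ and $\bar L$, it lies strictly between $D$ and $L$. In that case (S7) gives $|h-\bar L|\le|h-L|\le|R(h)|$. Integrating over such $h$,
$$(\bar D-\bar L)^2\le2\int_{-H}^H|R(h)|\,dh.$$
For $|h|\le H$, the interval between $t$ and $t+h$ has Gaussian mass $\lesssim N^{3/5}/d$. This mass differs from $|h|\varphi(t)$ by at most $CH^2\langle t\rangle\varphi(t)$. So (S5) gives $\mathbb E|R(h)|\lesssim(N^{-7/10}+N^{-4/5})/\langle t\rangle$, and hence
$$\mathbb E(\bar D-\bar L)^2\lesssim N^{-11/10}\langle t\rangle^{-2}.$$

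Third, $\mathbb E(D-\bar D)^2\le2\int_{|h|>H}|h|\,\Pi(h)\,dh$, where $\Pi(h)=\mathbb P(D>h)$ for $h>0$ and $\Pi(h)=\mathbb P(D\le h)$ for $h<0$. Write $s=t+h$ and $\gamma=|\Phi(s)-\Phi(t)|$. By (S7) and Markov's inequality,
$$\Pi(h)\le\gamma^{-4}\,\mathbb E(F(s)-\Phi(s))^4.$$
We apply (S6) in four ranges.

- If $|h|\le1/\langle t\rangle$, then $\gamma\gtrsim|h|\varphi(t)$. So $\Pi(h)\lesssim N^{-2}(h\langle t\rangle)^{-4}$.
- If $h>1/\langle t\rangle$, then $\gamma\gtrsim p(t)$. So $\Pi(h)\lesssim N^{-2}r(s)/p(t)\le N^{-2}(e^{-th-h^2/2}+\langle s\rangle^{-4})$.
- If $h<-1/\langle t\rangle$ and $s\ge0$, then $t\ge1/2$ and $\gamma=p(s)-p(t)\gtrsim p(t)$, hence $\gamma\gtrsim p(s)$. So $\Pi(h)\lesssim(d\,p(s))^{-2}\le N^{-2}e^{-t|h|}$.
- If $h<-1/\langle t\rangle$ and $s<0$, then $[s,t]$ contains $0$ and has length at least $1/2$, hence $\gamma\gtrsim1$. So $\Pi(h)\lesssim d^{-2}\langle s\rangle^{-4}=N^{-2}p(t)^2\langle s\rangle^{-4}$.

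The first range contributes $\lesssim N^{-6/5}\langle t\rangle^{-2}$ to the integral. Each of the others contributes $\lesssim N^{-2}\langle t\rangle^{-2}$. Adding the three estimates proves the lemma. ∎

*Proof of Theorem 3.* By [1, Proposition 2], centering the measures removes exactly $d^{-1}\|\mathbf m_\mu-\mathbf m_\nu\|^2$ from $\mathbf{SW}_2^2$. With $\theta=g/\sqrt d$, the centered projections have quantile functions $\sigma_\mu F_\mu^{-1}$ and $\sigma_\nu F_\nu^{-1}$. Also $\mathbb E\int_0^1(F_\mu^{-1})^2=\mathbb E\int_0^1(F_\nu^{-1})^2=1$. Expanding the square gives
$$\mathbf{SW}_2^2(\mu,\nu)=\widehat{\mathbf{SW}}_2^2(\mu,\nu)+\sigma_\mu\sigma_\nu\int_{\mathbb R}\mathbb E(D_\mu-D_\nu)^2\,\varphi\,dt.\tag{S8}$$
On the other hand, (2) and Fubini's theorem give
$$\mathcal C(\mu,\nu)=\int_{-T}^T\frac{\mathbb E(F_\mu-F_\nu)^2}{\varphi}\,dt=\int_{-T}^T\mathbb E(L_\mu-L_\nu)^2\,\varphi\,dt.\tag{S9}$$
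By Lemma S4, $0\le\mathcal C\lesssim d^{-1}\int_{-T}^T\langle t\rangle^{-1}dt\lesssim\log\log d/d$. This is the second assertion.

For $|t|\le T$, Lemma S4 and the Cauchy–Schwarz inequality show that the integrands in (S8) and (S9) differ by
$$\lesssim N^{-21/20}\langle t\rangle^{-2}\varphi(t)\asymp\frac{N^{-1/20}}{d\langle t\rangle}.$$
Here $N=p(t)/p(T)\ge e^{T(T-|t|)/2}$. Splitting the integral at $|t|=T/2$, the total difference on $[-T,T]$ is $\lesssim1/(dT^2)$.

For $t>T$, monotonicity gives $D(T)-(t-T)\le D(t)\le(F^{-1}(\Phi(t))-T)_+$. By Lemma S4 at $t=T$ and by (S4),
$$\int_T^\infty\mathbb ED^2\,\varphi\,dt\lesssim\frac{\mathbb ED(T)^2}{d}+\int_0^\infty h\,r(T+h)\,dh\lesssim\frac1{dT^2}.$$
The range $t<-T$ is treated in the same way. Since $T^2\asymp\log d$, the first assertion follows. ∎

### B.6 Proof of Proposition 1

Let $\mathcal H$ be as in Section B.2. For $h,h'\in\mathcal H$ and uniform $\varepsilon\in\{\pm1\}^{d/2}$, Hoeffding's inequality gives
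$$\mathbb P\Big(\Big|\sum_i\varepsilon_ih_ih'_i\Big|>d/4\Big)\le2e^{-d/16}.$$
For large $d$, we can therefore fix $\varepsilon$ for which none of these events occurs. Let $\mu$ be the cloud of the vectors $(h_1,-h_1,h_2,-h_2,\dots)$, $h\in\mathcal H$. Define $\nu$ in the same way with $\varepsilon_ih_i$ in place of $h_i$. Both clouds lie in $\mathcal W_d(5)$, and $\sigma_\mu=\sigma_\nu=1$.

Every row and every column of these matrices has equally many entries $+1$ and $-1$. So the number of indices in a given atomic relation to a fixed index depends only on the type of that index. The pairs on which all atomic expressions agree then satisfy the criterion of Section B.1 with $k=2$. Hence $(\mu,\mu)$ and $(\mu,\nu)$ are 2-equivalent.

The measures $\mu^\circ,\nu^\circ$ are supported on the unit sphere. Let $a_j(t)$ be the coefficients of $z\mapsto\mathbb 1\{z\le t\}$ in the orthonormal Hermite basis. Mehler's formula gives
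$$\mathbb E(F_\mu(t)-F_\nu(t))^2=\sum_{j\ge1}a_j(t)^2\Delta_j,\qquad\Delta_j=\iint\langle u,u'\rangle^j\,d(\mu^\circ-\nu^\circ)^{\otimes2}\ge0.$$
Let $j\ge4$ be even. The pairs $u'=\pm u$ contribute at least $1/d$ to each of the integrals over $\mu^\circ\otimes\mu^\circ$ and $\nu^\circ\otimes\nu^\circ$. Under $\mu^\circ\otimes\nu^\circ$, we have $|\langle u,u'\rangle|\le1/2$, and $\langle u,u'\rangle^2$ has mean $2/d$. The mixed integral is thus at most $1/(2d)$, and $\Delta_j\ge1/d$.

For $t\ge0$, the even part of $\mathbb 1\{z\le t\}$ has variance $p(t)(1-2p(t))/2$, and $a_2(t)^2=t^2\varphi(t)^2/2$. Hence $\sum_{j\ge4,\ j\text{ even}}a_j(t)^2\ge p(t)/4$ for all $t$ above a universal $t_0$. By (S9), for large $d$,
$$\mathcal C(\mu,\nu)\ge\frac1{4d}\int_{t_0}^T\frac{p(t)}{\varphi(t)}\,dt\ge\frac{c\log\log d}{d}.$$
Theorem 3 gives $\mathbf{SW}_2^2(\mu,\nu)\ge\mathcal C(\mu,\nu)-C/(d\log d)$, which completes the proof. ∎
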